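# One player per discipline: continuous territory splitting for adaptation by Nash games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In Désidéri's prioritized optimization, all secondary cost functions are merged and entrusted to a single player. We examine the game in which each of $q\ge2$ secondary functions has its own player, acting in its own orthogonal subspace of dimension $p_j\ge1$. Under regularity and convexity assumptions, and a decoupling condition that is automatic for affine constraints, the equilibria leave the starting design in the direction opposite to the sum of the projected gradients. If the gradients are not Pareto-stationary, the subspaces can always be chosen so that this is the direction of the Multiple Gradient Descent Algorithm (MGDA). The main result decides when they can be chosen continuously. On the set of linearly independent gradients, a continuous choice giving a common descent direction exists if and only if the dimensions are, up to order, $(1,\dots,1,k)$, $(2,5)$ or $(1,2,5)$. The two exceptions come from the octonions. On the set of all non-stationary gradients, such a choice exists if and only if $q=2$ and one subspace is a line.

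**KEYWORDS** multi-disciplinary optimization, Nash game, territory splitting, descent direction, Stiefel manifold, cross product

**AMS CLASSIFICATION** 90C29, 91A10, 55S40

## 1. Introduction

The design of an engineering system is usually shared between teams, each with its own solver and its own criterion. A Nash game models this organization faithfully: every discipline receives part of the design space, its territory, and optimizes its criterion there. The outcome then depends on where the borders are drawn.

In the adaptation method of Désidéri [8], a design that is Pareto-optimal for primary criteria is corrected with respect to secondary ones (see also [9]). The secondary territory is spanned by the directions of least primary sensitivity. It is not divided further. The secondary criteria are merged into a steering function, whose weights are those of the steepest common descent direction [7, 11].

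It is natural to ask whether the borders alone can do the work of these weights. Can the secondary territory be divided so that each discipline ignores the other secondary criteria, and all of them still gain? The gradients change when the starting design moves along the Pareto front, or when a meta-model is updated. Can the borders follow them continuously?

To our knowledge these questions have not been considered. The closest works are of three kinds.

- Binois, Habbal and Picheny [2] point out that the effect of an arbitrary partition of the variables is unknown, and propose optimal partitioning as a perspective.
- Chichilnisky [6] showed that topology can forbid the continuous aggregation of preferences. That obstruction is absent here, since the MGDA direction is itself a continuous function of the gradients. The difficulty lies in realizing it by territories.
- Eckmann [10] and Whitehead [18] classified continuous cross products, with exceptional cases in $\mathbb R^7$ and $\mathbb R^8$. Stong [17] determined when the universal bundles over flag manifolds split. Our exceptions have the same origin as the exceptional cross products. However, we assume only $q$ descent inequalities, and for $q\ge3$ these do not directly provide a cross product or a splitting of a universal bundle. Closing this gap is the main step of the proof.

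Section 2 defines the game and states the results. Section 3 constructs the territories, and Section 4 establishes the obstructions. Section 5 gives examples in closed form.

## 2. Adaptation with several secondary players

### 2.1. Problem definition

We use the setting of [8]. The starting design $\mathbf x^\star\in\mathbb R^n$ is a stationary point of the primary steering function $f_A^+$ under the constraints $\mathbf c(\mathbf x)=0$. The secondary functions are denoted $f_1,\dots,f_q$, with $q\ge2$, and are normalized by $f_j(\mathbf x^\star)=1$. All functions are $C^2$.

Let $\mathbf H$ and $\mathbf L$ be the Hessians at $\mathbf x^\star$ of $f_A^+$ and of its Lagrangian. Let $(\mathbf\Omega_{\mathbf u}\ \mathbf\Omega_{\mathbf v})$ be an orthogonal matrix in which the $p$ columns of $\mathbf\Omega_{\mathbf v}$ are tangent to the constraints and are eigenvectors of $\mathbf H$ reduced to the tangent space. Their eigenvalues form the diagonal matrix $\mathbf S$. We write

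$$\mathbf x=\mathbf x^\star+\mathbf\Omega_{\mathbf u}\mathbf u+\mathbf\Omega_{\mathbf v}\mathbf S^{-1/2}\mathbf w,\qquad g_j=\nabla_{\mathbf w}f_j(\mathbf x^\star)\in\mathbb R^p .$$

**Hypothesis 1.** The constraint gradients at $\mathbf x^\star$ are independent, $\mathbf H$ and $\mathbf L$ are positive definite, and $\mathbf y^t\mathbf L\mathbf\Omega_{\mathbf v}=0$ for every tangent vector $\mathbf y$ in the range of $\mathbf\Omega_{\mathbf u}$.

The last condition holds for affine constraints, since then $\mathbf L=\mathbf H$.

### 2.2. Nash game formulation

A *type* is a list $(p_1,\dots,p_q)$ of positive integers with sum $p$. A *splitting* of this type is an orthogonal decomposition $\mathbb R^p=V_1\oplus\dots\oplus V_q$ with $\dim V_j=p_j$. Let $P_j$ be the orthogonal projector onto $V_j$, and set

$$d=\sum_{j=1}^qP_jg_j. \tag{1}$$

Player $A$ minimizes $f_A^+$ with respect to $\mathbf u$, under the constraints. Player $j$ minimizes $(1-\varepsilon)f_A^++\varepsilon f_j$ with respect to $P_j\mathbf w$, without constraints.

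**Proposition 2.1.** *Under Hypothesis 1, for every splitting there is a $C^1$ curve $\overline{\mathbf x}_\varepsilon$ of local Nash equilibria, defined for small $\varepsilon\ge0$, such that*

$$\overline{\mathbf x}_0=\mathbf x^\star,\qquad \overline{\mathbf w}'_0=-d,\qquad f_A^+(\overline{\mathbf x}_\varepsilon)=f_A^+(\mathbf x^\star)+O(\varepsilon^2),\qquad \frac{\mathrm d}{\mathrm d\varepsilon}f_j(\overline{\mathbf x}_\varepsilon)\Big|_{0}=-\langle g_j,d\rangle .$$

*Proof.* The optimality conditions are

$$\nabla_{\mathbf u}(f_A^++\lambda^t\mathbf c)=0,\qquad \mathbf c=0,\qquad(1-\varepsilon)\nabla_{\mathbf w}f_A^++\varepsilon\sum_jP_j\nabla_{\mathbf w}f_j=0 .$$

They hold at $\mathbf x^\star$ for $\varepsilon=0$. Linearize them there, denoting variations by dots. By the second equation $\dot{\mathbf x}$ is tangent, and hence so is $\mathbf y=\mathbf\Omega_{\mathbf u}\dot{\mathbf u}$. The third becomes $\dot{\mathbf w}=-\dot\varepsilon\, d$. The first, multiplied by $\dot{\mathbf u}^t$, gives $\mathbf y^t\mathbf L\mathbf y=0$, so $\dot{\mathbf u}=0$.

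If $\dot\varepsilon=0$, then $\dot\lambda=0$ as well, because the constraint gradients are independent and lie in the range of $\mathbf\Omega_{\mathbf u}$. The implicit function theorem therefore gives the curve and its derivative. Each player's second-order sufficient condition persists by continuity. Finally, on the feasible set $f_A^+$ equals its Lagrangian, which is stationary at $\mathbf x^\star$. □

**Remark 1.** The estimate $\overline{\mathbf u}=O(\varepsilon^2)$ appears in [8, §3.4.2] without the last condition of Hypothesis 1, but some such condition is needed. Take $f_A^+=1+x_1+\frac12(x_1^2+2x_2^2+x_3^2)$, $c=x_1-x_2x_3$ and $\mathbf w=x_3$. Player $A$ then replies $x_2=-x_3/(2+x_3^2)$, which is of first order.

### 2.3. Statement of the theoretical results

From now on only the vectors $g=(g_1,\dots,g_q)$ and formula (1) are involved. Let $\omega=\sum_j\alpha_jg_j$ be the minimum-norm element of the convex hull of the $g_j$, the $\alpha_j$ being convex weights. It depends continuously on $g$ and satisfies [8, Proposition 2.2]

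$$\langle g_j,\omega\rangle\ge\|\omega\|^2\qquad(j=1,\dots,q). \tag{2}$$

Let $\mathcal G$ be the set of families $g$ that are not Pareto-stationary, that is, with $\omega\ne0$. Let $\mathcal G_0\subset\mathcal G$ be the open dense subset of linearly independent families.

A *descent rule* of a given type assigns to each $g$ in its domain a splitting of that type for which $\langle g_j,d\rangle>0$ for all $j$. The rule is *continuous* if the $P_j$ are continuous in $g$. No symmetry is required of it.

**Theorem 2.2.** *For every type and every $g\in\mathcal G$, some splitting of that type gives $d=t\omega$ with $t\ge1$.*

Under Hypothesis 1, every secondary function then decreases at an initial rate of at least $\|\omega\|^2$. This is the rate $\sigma_B$ obtained in [8] with the steering function.

**Theorem 2.3.** *For a given type, the following are equivalent.*

1. *There is a continuous descent rule on $\mathcal G_0$.*
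2. *There is a continuous rule on $\mathcal G_0$ giving $d=t^\star(g)\,\omega$, where $t^\star(g)\ge1$ is the largest factor $t$ for which some splitting gives $d=t\omega$.*
3. *Up to order, the type is $(1,\dots,1,p-q+1)$, $(2,5)$ or $(1,2,5)$.*

**Theorem 2.4.** *A continuous descent rule on the whole of $\mathcal G$ exists if and only if $q=2$ and $\min(p_1,p_2)=1$.*

## 3. Construction of the territories

Let $g\in\mathcal G_0$, let $E$ be its span, and put $a_j(t)=t\omega-g_j$. The terms of $t\omega-d=\sum_jP_ja_j(t)$ are mutually orthogonal, so

$$d=t\omega\iff P_ja_j(t)=0\ \text{ for all }j. \tag{3}$$

Moreover

$$\sum_j\alpha_ja_j(t)=(t-1)\,\omega, \tag{4}$$

so the $a_j(t)$ form a basis of $E$ whenever $t\neq1$.

The right-hand condition of (3) is known in quantum theory as state exclusion [5]. The comparison of square roots of eigenvalues used below appears, without weights and for general measurements, in [15, Theorem 5.1].

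### 3.1. The aperture of a basis

In this subsection $q\ge3$. For nonzero vectors $a=(a_1,\dots,a_q)$ and weights $\beta_j\ge0$, let $T_\beta=\sum_j\beta_ja_ja_j^t$. With $\|\cdot\|$ the operator norm, define

$$\rho(a)=\max_{T_\beta\preceq I}\operatorname{tr}T_\beta^{1/2}=\max_{\sum\beta_j=1}\frac{\operatorname{tr}T_\beta^{1/2}}{\|T_\beta\|^{1/2}}. \tag{5}$$

The function $\rho$ is continuous, is unchanged when the $a_j$ are rescaled, and equals $1$ on collinear families. When $a$ is a basis of $E$, inverses are taken on $E$.

**Lemma 3.1.** *If $a$ is a basis of $E$, the first problem in (5) has a unique maximizer $\beta$. It is positive and continuous in $a$. If two of the $a_j$ are orthogonal, then $\rho(a)>2$.*

*Proof.* The map $\beta\mapsto T_\beta$ is injective and $\operatorname{tr}T^{1/2}$ is strictly concave, which gives uniqueness. Continuity follows, since $\beta$ is a rescaling of the unique maximizer of the second problem, which is posed on a fixed compact set.

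Let $T$ be feasible and singular on $E$, and let $T_0$ be feasible with $T_0\succeq\eta I$ on $E$, $\eta>0$. For small $\theta>0$,

$$\operatorname{tr}\big((1-\theta)T+\theta T_0\big)^{1/2}\ge\sqrt{1-\theta}\,\operatorname{tr}T^{1/2}+\sqrt{\theta\eta}>\operatorname{tr}T^{1/2}.$$

So a singular $T$ is never optimal, and all $\beta_j>0$. The projector onto the span of two orthogonal $a_j$ is feasible, is singular on $E$, and has value $2$. Hence $\rho>2$ in that case. □

Call a basis *acute* if all $\langle a_i,a_j\rangle$ are positive. For such a basis take the optimal $\beta$, and let $C$ be the matrix with columns $\sqrt{\beta_j}\,a_j$. Put $T=CC^t$ and $R=T^{1/2}$.

By Perron's theorem applied to $C^tC$, the largest eigenvalue $1$ of $T$ is simple. It has a unit eigenvector $z$ with $\langle z,a_j\rangle>0$ for all $j$. The quotient in (5) is therefore smooth near $\beta$. It is homogeneous of degree zero, so all its partial derivatives vanish at $\beta$:

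$$a_j^tR^{-1}a_j=\rho\,\langle z,a_j\rangle^2\qquad(j=1,\dots,q). \tag{6}$$

**Lemma 3.2.** *Let $a$ be an acute basis of $E$.*

1. *If $\rho(a)=2$, the vectors*
$$e_j=\sqrt{\beta_j}\,(I-2zz^t)R^{-1}a_j \tag{7}$$
*form an orthonormal basis of $E$, and $e_j\perp a_j$.*
2. *If a splitting of $\mathbb R^p$ satisfies $P_ja_j=0$ for all $j$, then $\rho(a)\ge2$.*
3. *Let $b\neq0$ be a nonnegative combination of the $a_j$, and suppose that the $a_j'=a_j+b$ form a basis. Then $a'$ is acute and $\rho(a')<\rho(a)$.*

*Proof.* (1) The columns of $R^{-1}C$ are orthonormal, and $I-2zz^t$ is a reflection preserving $E$. Since $Rz=z$, equation (6) gives $\langle e_j,a_j\rangle=\sqrt{\beta_j}\,(\rho-2)\langle z,a_j\rangle^2=0$.

(2) Write $a_j=\langle z,a_j\rangle(z+b_j)$ with $b_j\perp z$. By (6), $b_j^tR^{-1}b_j=\rho-1$, so $b_jb_j^t\preceq(\rho-1)(R-zz^t)$. Since $P_jz=-P_jb_j$,

$$1=\sum_j\|P_jz\|^2=\sum_j\|P_jb_j\|^2\le(\rho-1)\operatorname{tr}(R-zz^t)=(\rho-1)^2 .$$

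As $\rho\ge1$, this gives $\rho\ge2$.

(3) Acuteness is clear. By (6) and the triangle inequality, $\|R^{-1/2}a'_j\|\le\sqrt\rho\,\langle z,a'_j\rangle$. The inequality is strict when $a_j$ is not parallel to $b$, which happens for some $j$. The optimal matrix $T'$ of $a'$ has positive weights, so

$$\operatorname{tr}(R^{-1}T')<\rho\,z^tT'z\le\rho .$$

The Cauchy–Schwarz inequality now gives $\rho(a')^2\le\operatorname{tr}R\cdot\operatorname{tr}(R^{-1}T')<\rho^2$. □

### 3.2. One line for each discipline

**Proposition 3.3.** *There are a number $t^\star\ge1$ and mutually orthogonal lines $\ell_1,\dots,\ell_q\subset E$, all continuous in $g\in\mathcal G_0$, such that $\ell_j\perp a_j(t^\star)$. No splitting gives $d=t\omega$ with $t>t^\star$.*

*Proof.* *Case $q=2$.* By (3), $d=t\omega$ requires $\langle a_1(t),a_2(t)\rangle=0$. This quadratic in $t$ has leading coefficient $\|\omega\|^2$, and its value at $t=1$ is $-\alpha_1\alpha_2\|g_1-g_2\|^2\le0$. Let $t^\star\ge1$ be its larger root.

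At $t^\star$ the vectors $a_1,a_2$ are orthogonal and not both zero. Take $\ell_1=E\cap a_1^\perp$ where $a_1\ne0$, and $\ell_1=\mathbb Ra_2$ where $a_2\neq0$. The two definitions agree on the overlap. Take $\ell_2=E\cap\ell_1^\perp$.

*Case $q\ge3$.* Let $J$ be the open set of $t>1$ for which $a(t)$ is acute. It contains all large $t$, and $\rho(a(t))\to1$ as $t\to\infty$. By (4) and Lemma 3.2(3), $J$ is a half-line $(t_0,\infty)$ on which $\rho(a(t))$ strictly decreases.

We claim that the limit of $\rho(a(t))$ at $t_0$ exceeds $2$. If $t_0>1$, the basis $a(t_0)$ contains an orthogonal pair, and Lemma 3.1 applies.

If $t_0=1$, the $a_j(1)$ have nonnegative inner products and $\sum_j\alpha_ja_j(1)=0$. Hence $a_k(1)=0$ for some $k$, so $\omega=g_k$ and $a_k(t)=(t-1)\omega$. After $a_k(t)$ is rescaled to $\omega$, the family converges to the basis formed by $\omega$ and the $\omega-g_j$, $j\ne k$. The products $\langle\omega,\omega-g_j\rangle$ are nonnegative as limits, and nonpositive by (2). They vanish, and Lemma 3.1 applies again.

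There is thus a unique $t^\star\in J$ with $\rho(a(t^\star))=2$. For $t_0<t_-<t^\star<t_+$, the conditions that $a(t_-)$ be acute and that $\rho(a(t_-))>2>\rho(a(t_+))$ are open in $g$. So $t^\star$ is continuous. The lines $\ell_j=\mathbb Re_j$ given by (7) are then continuous too. Lemma 3.2(2) and (3) exclude every $t>t^\star$. □

### 3.3. Sharing the remaining directions

Let $E^\perp=W_1\oplus\dots\oplus W_q$ be any orthogonal decomposition with $\dim W_j=p_j-1$. By (3), the territories $V_j=\ell_j\oplus W_j$ give $d=t^\star\omega$.

*Proof of Theorem 2.2.* The preceding sentence settles the case $g\in\mathcal G_0$. Any $g\in\mathcal G$ is a limit of independent families. The splittings of a given type form a compact manifold, so a subsequence of the corresponding splittings converges. The factors $t=\|d\|/\|\omega\|\ge1$ converge along it. □

*Proof of Theorem 2.3, (3)⇒(2)⇒(1).* It suffices to choose the $W_j$ continuously. For the type $(1,\dots,1,p-q+1)$, give all of $E^\perp$ to the last player.

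The octonions provide a bilinear cross product on $\mathbb R^7$ and a trilinear one on $\mathbb R^8$. Each is orthogonal to its arguments, and is nonzero when they are independent [4]. Applied to the gradients, they split the five-dimensional space $E^\perp$ continuously into a line and a 4-plane. This gives the types $(2,5)$ and $(1,2,5)$. Finally, statement (2) implies statement (1) by inequality (2). □

*Proof of Theorem 2.4, existence.* Let $q=2$ and $p_1=1$. Where $\langle g_1,g_2\rangle\ge0$, take $V_1=\mathbb Rg_1$. Then

$$\langle g_1,d\rangle=\|g_1\|^2>0,\qquad\langle g_2,d\rangle=\langle g_1,g_2\rangle+\|P_2g_2\|^2>0 .$$

Where $\langle g_1,g_2\rangle\le0$, the gradients are independent, because $g\in\mathcal G$. Let $b$ be the component of $g_1$ orthogonal to $g_2$ plus the component of $g_2$ orthogonal to $g_1$. Then $\langle g_j,b\rangle>0$ for both $j$.

Let $t>0$ be the larger root of $\langle tb-g_1,tb-g_2\rangle=0$. The vector $tb-g_2$ is nonzero, since its product with $g_1$ is positive. Taking $V_1=\mathbb R(tb-g_2)$ gives $P_j(tb-g_j)=0$ for both $j$, that is, $d=tb$.

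When $g_1\perp g_2$ we have $b=g_1+g_2$ and $t=1$, so the two definitions of $V_1$ agree. □

## 4. Obstructions to continuity

### 4.1. Classical facts

Cohomology has coefficients in $\mathbb F_2$. For $1\le k<p$, let $\mathrm{St}_k$ be the manifold of orthonormal $k$-frames in $\mathbb R^p$. Besides standard bundle theory and localization [12], we use two facts.

**(A)** [3, 13] The space $\mathrm{St}_k$ is $(p-k-1)$-connected. Its cohomology has as a basis the products of distinct classes among $x_{p-k},\dots,x_{p-1}$, where $\deg x_i=i$. These classes are compatible with forgetting the last vectors of a frame, and

$$Sq^jx_i=\binom ij x_{i+j}\qquad(i+j\le p-1).$$

The stunted projective space $\mathbb RP^{p-1}/\mathbb RP^{p-k-1}$ embeds in $\mathrm{St}_k$, and each $x_i$ restricts to its nonzero class of degree $i$. In $\mathrm{St}_2$, the class $x_{p-2}$ is nonzero on the sphere obtained by fixing one of the two vectors.

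**(B)** [1, 14, 16] Let $N$ be odd, and define $\mu:S^{N-1}\times S^{N-1}\to S^{N-1}$ by $\mu(u,y)=2\langle u,y\rangle u-y$. Up to a constant orthogonal factor, $u\mapsto\mu(u,\cdot)$ is the clutching map of the tangent bundle of $S^N$. The Hopf construction of $\mu$ is, up to sign, the Whitehead square in $\pi_{2N-1}(S^N)$. This element has order at most $2$, and vanishes only for $N=1,3,7$.

### 4.2. Two disciplines in near conflict

Nearly opposite gradients leave a narrow cone of descent directions, and this constrains the territories.

**Lemma 4.1.** *Let $(u,v):Z\to\mathrm{St}_2$ be continuous, and let $P$ be a continuous family of orthogonal projectors on $Z$. Suppose that at each point some vector $d$ satisfies*

$$\|d-(2P-I)u\|\le\tfrac15,\qquad\langle u+\tfrac1{10}v,\,d\rangle>0,\qquad\langle -u+\tfrac1{10}v,\,d\rangle>0 .$$

*Then there are continuous unit vectors $s\in\operatorname{range}P$ and $s'\in\ker P$ such that $(s,s'):Z\to \mathrm{St}_2$ is homotopic to $(u,v)$.*

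*Proof.* The vector $y=(2P-I)u$ has unit length, so $|\langle u,d\rangle|<\frac1{10}\langle v,d\rangle\le0.12$. Hence $|\langle u,y\rangle|<0.32$ and $\langle v,y\rangle>-0.2$.

Write $y=\cos\theta\,u+\sin\theta\,v'$, with $v'\perp u$ a unit vector and $0<\theta<\pi$. Then $\sin\theta>0.9$, so $v'\ne-v$. Normalized linear interpolation shows that $(u,v')$ is homotopic to $(u,v)$.

Rotating the frame $(u,v')$ in its plane through the angle $\theta/2$ yields the normalizations of $y+u=2Pu$ and $y-u=-2(I-P)u$. Take these as $s$ and $s'$. □

### 4.3. Proof of Theorem 2.3, (1)⇒(3)

Assume that a continuous descent rule exists on $\mathcal G_0$, and that at least two territories are not lines, say $p_1,p_2\ge2$. Put

$$X=\mathrm{St}_q,\qquad r=p-q=\sum_j(p_j-1)\ge2 .$$

Let $\nu$ be the rank $r$ bundle over $X$ whose fibre is the orthogonal complement of the frame.

**Step 1: the rule produces a self-map of $X$.** Define $\iota:X\to\mathcal G_0$ by

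$$g_1=u_1+\tfrac1{10}u_2,\qquad g_2=-u_1+\tfrac1{10}u_2,\qquad g_j=g_2+\tfrac1{10q}u_j\quad(j\ge3).$$

This is the inclusion $X\subset\mathcal G_0$ followed by right multiplication by a fixed invertible matrix, so it is a homotopy equivalence. Along $\iota$ we have $\|d-(2P_1-I)u_1\|\le\frac15$. Lemma 4.1 gives unit sections $s_1$ of $V_1$ and $s'$ of $V_1^\perp$ over $X$, with $(s_1,s')$ homotopic to $(u_1,u_2)$.

Permuting the roles of the players shows that each $V_j$ has a unit section after pull-back by some homotopy equivalence. It therefore has one over $\mathcal G_0$. Pull back everything by $\iota$, keep the section $s_1$, and choose unit sections $s_j$ of $V_j$ for $j\ge2$. We obtain a map

$$s=(s_1,\dots,s_q):X\to X,\qquad s^*\nu=W_1\oplus\dots\oplus W_q, \tag{8}$$

where $W_j=V_j\cap s_j^\perp$ has rank $p_j-1$.

**Step 2: $s^*$ fixes $x_{p-1}$ and $x_{p-2}$.** The class $x_{p-1}$ depends only on the first vector, and $s_1$ is homotopic to $u_1$.

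For $x_{p-2}$, let $\Sigma\to X$ be the unit sphere bundle of $V_1^\perp$. Its Gysin sequence contains

$$H^{p-2}(X)\to H^{p-2}(\Sigma)\to H^{p_1-1}(X).$$

The last group vanishes, since $1\le p_1-1\le r-1$. Thus every class of degree $p-2$ on $\Sigma$ comes from $X$, and has the same pull-back under all sections. Apply this to the pull-back of $x_{p-2}$ by the map $\Sigma\to\mathrm{St}_2$, $y\mapsto(s_1,y)$, and to the sections $s_2$ and $s'$. The result is

$$s^*x_{p-2}=(s_1,s_2)^*x_{p-2}=(s_1,s')^*x_{p-2}=x_{p-2}.$$

**Step 3: propagation to lower degrees.** Let $Q=\mathbb RP^{p-1}/\mathbb RP^{r-1}\subset X$. For $r\le i\le p-1$, define $\kappa_i\in\mathbb F_2$ by $(s^*x_i)|_Q=\kappa_i\,x_i|_Q$. By naturality of the Steenrod squares, $\kappa_i=\kappa_{i+j}$ whenever $\binom ij$ is odd and both indices are in range. In particular,

- $\kappa_i=\kappa_{i+1}$ if $i$ is odd;
- $\kappa_i=\kappa_{i+2}$ if $i\equiv2\pmod 4$;
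- $\kappa_i=\kappa_{i-1}=\kappa_{i+1}$ if $i\equiv0\pmod4$ and $i>r$.

Step 2 and descending induction give

$$\kappa_i=1\ \text{ for all }i>r,\qquad\text{and }\ \kappa_r=1\ \text{ if }r\not\equiv0\!\!\pmod4. \tag{9}$$

On the other hand, suppose that $s^*\nu$ has $k<r$ orthonormal sections over the $b$-skeleton of $Q$. There $s$ lifts to $\mathrm{St}_{q+k}$. The classes $x_i$ with $r-k\le i<r$ pull back to zero for reasons of degree, and so do their Steenrod squares. Hence

$$\binom ij\kappa_{i+j}=0\qquad(r-k\le i<r\le i+j\le b). \tag{10}$$

**Step 4: the ranks.** Group the $W_j$ in any way into two bundles of ranks $1\le k\le l$. The $(r+1)$-skeleton of $Q$ is $S^r\cup e^{r+1}$, which up to homotopy is the suspension of a connected complex. Over it, the two bundles have clutching maps $F$ into $SO(k)$ and $G$ into $SO(l)$.

Following Steenrod's argument for plane fields on spheres [16, §27], write

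$$\operatorname{diag}(F,G)=\operatorname{diag}(F,I_l)\operatorname{diag}(I_k,G).$$

The first factor is conjugate in $SO(r)$, hence homotopic, to $\operatorname{diag}(I_l,F)$. Since $k\le l$, the resulting product fixes the first $k$ coordinates. So $s^*\nu$ has $k$ orthonormal sections over this skeleton, and (10) holds with $b=r+1$.

If $r\equiv2\pmod4$, the choice $(i,j)=(r-1,1)$ contradicts (9). If $r\equiv0$ or $3\pmod 4$, so does $(r-1,2)$. Therefore $r\equiv1\pmod4$, so that $r\ge5$ and all $\kappa_i=1$. If $k\ge2$, the choice $(r-2,2)$ is again contradictory. Thus in every grouping one of the two bundles is a line.

If three or more of the $W_j$ were nonzero, comparing each with the sum of the others would show that all the nonzero ones are lines. Grouping two of them against the rest would then give $k=2$. So exactly two are nonzero, with ranks $1$ and $r-1$. Up to order, the type is $(1,\dots,1,2,r)$.

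**Step 5: $s$ is an equivalence at the prime 2.** Since $X$ is simply connected, the line bundle in (8) is trivial. So $s^*\nu$ has a unit section over all of $X$. By (10) with $k=1$ and $b=p-1$, the number $\binom{r-1}j$ is even for $1\le j\le q$. As $\binom{r-1}{r-1}=1$, we get

$$q\le r-2. \tag{11}$$

Then $p-1<2r$, so $H^i(X)$ is spanned by $x_i$ for $r\le i\le p-1$. Hence $s^*x_i=\kappa_ix_i=x_i$ for all $i$, and $s^*$ is the identity.

Replace $s$ by a fibration $X'\to X$, with $X'$ homotopy equivalent to $X$. Since $X$ is a 4-connected finite complex, the fibre is simply connected and its homotopy groups are finite of odd order.

**Step 6: $r=5$.** Let $N=r+2$ and $B=S^{N-1}$. Fixing the first $q-2$ vectors of the frame defines a subspace $Y\subset X$, the space of orthonormal pairs in $\mathbb R^N$. Let $Y'$ be the part of $X'$ above $Y$, and write the projection as $(u,v):Y'\to Y$. By Step 5 it is an isomorphism in homology with coefficients in the 2-local integers $\mathbb Z_{(2)}$. Also by Step 5, there is a continuous unit vector $w:Y'\to\mathbb R^N$ orthogonal to $u$ and $v$.

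Let $D$ be the double mapping cylinder obtained by attaching each end of $Y'\times[0,\pi]$ to its own copy of $B$ by means of $u$. Define

$$\Pi:D\to B\times B,\qquad\Pi=(u,\ \cos\theta\,u+\sin\theta\,v),\qquad\theta\in[0,\pi].$$

With $Y$ in place of $Y'$, this map would be a homeomorphism. By the Mayer–Vietoris sequence, $\Pi$ is therefore a $\mathbb Z_{(2)}$-homology isomorphism. The formula

$$\cos\theta\,u+\sin\theta\,(\cos\phi\,v+\sin\phi\,w),\qquad0\le\phi\le\pi,$$

is a homotopy from $\mathrm{pr}_2\circ\Pi$ to $\mu\circ\Pi$. By obstruction theory, $\mu$ and $\mathrm{pr}_2$ become homotopic once their target $B$ is localized at $2$.

The Hopf construction is natural in the target and vanishes on a projection. So the Hopf construction of $\mu$ vanishes in $\pi_{2N-1}(S^N)\otimes\mathbb Z_{(2)}$. By (B) it has order at most $2$, and is therefore zero. As $N\ge7$, (B) forces $N=7$.

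Thus $r=5$, and $q\le3$ by (11). The type is $(2,5)$ or $(1,2,5)$. □

### 4.4. Proof of Theorem 2.4, necessity

Assume that a continuous descent rule exists on $\mathcal G$. Divide the players into two nonempty groups, whose territories have total dimensions $k$ and $l$. For $(u,v)\in\mathrm{St}_2$ and $0\le\tau\le1$, give the gradient $\tau u+\frac1{10}v$ to each player of the first group, and $-\tau u+\frac1{10}v$ to each player of the second. All these families lie in $\mathcal G$. At $\tau=1$, Lemma 4.1 applies to the projector onto the territory of the first group, and gives a pair $(s,s')$.

Let $Z\subset\mathrm{St}_2$ be a subspace on which the splitting at $\tau=0$ is null-homotopic, as a map into the manifold of splittings. The same then holds at $\tau=1$. The pair $(s,s')$ lifts this map to the bundle whose fibre, $S^{k-1}\times S^{l-1}$, consists of a unit vector in the territory of each group. By the covering homotopy property, the lift deforms into one fibre. Hence *the inclusion $Z\subset\mathrm{St}_2$ factors up to homotopy through $S^{k-1}\times S^{l-1}$.*

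First let $Z$ be the sphere $S^{p-2}$ on which $v$ is fixed. The splitting at $\tau=0$ is constant there. If $k,l\ge2$, then $H^{p-2}(S^{k-1}\times S^{l-1})$ is generated by a product of classes of positive degree, which pulls back to zero on a sphere. This contradicts $x_{p-2}|_Z\neq0$. So $\min(k,l)=1$ for every division. Either $q=2$ and one territory is a line, or the type is $(1,1,1)$.

For the type $(1,1,1)$, take $Z=\mathrm{St}_2\cong SO(3)$. The splitting at $\tau=0$ depends only on $v\in S^2$. It is null-homotopic, because the manifold of splittings is covered by $S^3$. The identity of $SO(3)$ would then factor up to homotopy through $S^0\times S^1$, which is impossible since $H^3(SO(3))\ne0$. □

## 5. Illustration

### 5.1. The effect of the borders

Let $g_1=(1,-2)$ and $g_2=(-2,1)$, so that $\omega=-(\frac12,\frac12)$. If player $j$ receives the $j$th coordinate axis, then $d=-2\omega$ and both secondary functions increase. Exchanging the axes gives $d=4\omega$. This is the splitting of Proposition 3.3.

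### 5.2. Symmetric disciplines

Let the $g_j$ be unit vectors with common inner product $\gamma\in(-\frac1{q-1},1)$, and let $q\ge3$. By symmetry and uniqueness, the optimal weights $\beta_j$ are equal. On $E$, the matrix $\sum_ja_j(t)a_j(t)^t$ has the eigenvalue $(t-1)^2(1+(q-1)\gamma)$ along $\omega$, and the eigenvalue $1-\gamma$ on the orthogonal complement of $\omega$. Solving $\rho=2$ in the acute range gives

$$t^\star=1+(q-1)\sqrt{\frac{1-\gamma}{1+(q-1)\gamma}} .$$

For $q=2$, the quadratic equation in the proof of Proposition 3.3 gives the same formula. The factor $t^\star$ only rescales the parameter $\varepsilon$: the initial direction is that of [8].

### 5.3. Two disciplines in seven dimensions

On independent gradients, two disciplines can share $\mathbb R^7$ by a continuous descent rule as $1+6$ or as $2+5$, but not as $3+4$. For $2+5$, the first territory is spanned by $\ell_1$ and the octonionic cross product $g_1\times g_2$. In every other dimension, one of the two disciplines must be confined to a line.

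## 6. Conclusion and perspective

To first order in $\varepsilon$, and under Hypothesis 1, the secondary steering function can be replaced by a choice of borders. This requires only that the gradients are not Pareto-stationary and that each discipline has at least one dimension.

Continuity of the borders is far more restrictive. For independent gradients it confines all disciplines but one to a single line, apart from the types $(2,5)$ and $(1,2,5)$. Whenever a continuous descent rule exists on these gradients, there is also one that gives the exact MGDA direction at the largest attainable rate. If dependent non-stationary gradients are admitted too, no continuous descent rule exists for three or more disciplines.

The obstructions concern rules defined for all gradient configurations. Over a contractible family of problems with independent gradients, the bundle $E^\perp$ is trivial, and Section 3 gives continuous territories of every type. The behavior of the equilibria beyond first order in $\varepsilon$ has not been studied here.
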